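# Twice Sampling by Conditioning: A Short Proof of Privacy Amplification in Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Twice sampling, introduced by Xiao, Wan and Devadas (CCS 2023), samples datapoints, samples the coordinates of each selected datapoint, and adds Gaussian noise to the sum. Their main theorem is a closed-form Rényi Differential Privacy (RDP) bound for this mechanism. The hard part is the direction of the Rényi divergence that has a Gaussian mixture in its denominator.

We prove the theorem at full strength in under a page. The key observation is that the property "the hard direction is the smaller one, at every sampling rate" is preserved by independent products. This follows from Bayes' rule and one comparison of signs, and it reduces the theorem to a single Gaussian coordinate. The proof takes no derivative and invokes no earlier amplification theorem. We also give short proofs of the accompanying results on hybrid clipping and optimal Gaussian noise, and extend the comparison to real orders, Laplace noise and any number of nested sampling rounds.

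## 1 Introduction

Differential Privacy (DP) asks that the output of an algorithm be distributed almost identically with or without any one datapoint. In RDP [2], this means bounding two divergences. For a sampled Gaussian mechanism, they compare a Gaussian $P$, where the datapoint is absent, with a Gaussian mixture $Q$, where it is present. At an integer order $\alpha$, the binomial theorem computes the *forward* divergence $\mathsf D_\alpha(Q\|P)$. For twice sampling [1], the *reverse* divergence $\mathsf D_\alpha(P\|Q)$ presents two obstacles.

**Negative Moments**: The reverse divergence involves a negative power of the mixture density, so it has no finite binomial expansion.

**Dependent Coordinates**: In one dimension, a reflection shows that the reverse divergence is at most the forward one [3]. This passes to independent coordinates by additivity. In twice sampling, however, all coordinates of a datapoint share the first sampling coin, and additivity is lost.

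Earlier proofs handle the shared coin by additional analysis. The original argument [1] expands in central moments and cites a positivity theorem of Zhu and Wang [4]. The bound also follows from a general theorem of Steinke [5], which rests on the convexity of a specially weighted auxiliary function. This raises two questions.

a). **Does the one-dimensional case already imply the theorem, despite the dependence?**

b). **Can the geometry of clipping be handled just as directly?**

### Contributions and Paper Organization

a). In Section 3 we treat one coordinate. In Section 4 we add coordinates one at a time. Revealing a coordinate changes nothing about the others except the probability that the shared coin succeeded. An induction over *all* sampling rates at once therefore goes through (Theorem 4.1). This gives the main theorem of [1], titled there *Privacy Amplification from Twice Sampling* (Theorem 4.2). **Appendices A–C contain its entire proof.**

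b). One application of Jensen's inequality then gives the closed forms in [1] for coordinate-wise sampling and for hybrid clipping (Theorem 4.3). In Section 5, the Cauchy–Schwarz inequality gives all three optimal-noise theorems of [1] (Theorem 5.1).

Section 6 records extensions, Section 7 compares the proof with earlier ones, and Section 8 states its limitations.

## 2 Preliminaries

**Rényi DP**: Datasets are finite and may be empty. Two datasets are adjacent if one is obtained from the other by adding a datapoint.

**Definition 2.1 (RDP [2]).** For $\alpha>1$, let
$$\mathsf D_\alpha(Q\|P)=\frac1{\alpha-1}\log \mathbb E_P\big[(dQ/dP)^\alpha\big].$$
A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $\mathsf D_\alpha(\mathcal M(X)\|\mathcal M(X'))\le\epsilon$ for every ordered pair of adjacent datasets $X,X'$.

As in [1], the order is an integer $\alpha\ge2$, except in Section 6. The main proof uses one standard property of $\mathsf D_\alpha$, the *data-processing inequality* [6]: applying the same randomized map to $P$ and $Q$ cannot increase $\mathsf D_\alpha(Q\|P)$.

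**Twice Sampling**: Each datapoint $x$ is processed and clipped to a vector $y(x)\in\mathbb R^d$. Let $\mathsf S$ be the set of all such vectors. Up to sign, this is the sensitivity set.

**Definition 2.2 (Twice Sampling [1]).** The mechanism $\mathcal M_{q_1,q_2}$ has output coordinates
$$\mathcal M_{q_1,q_2}(X)_l=\sum_{x\in X}a_x\,b_{x,l}\,y_l(x)+e_l,\qquad l=1,\dots,d,$$
where $a_x\sim\mathrm{Bernoulli}(q_1)$, $b_{x,l}\sim\mathrm{Bernoulli}(q_2)$ and $e_l\sim\mathcal N(0,\sigma_l^2)$ are all independent, and $\sigma_l>0$.

With equal variances this is Algorithm 2 of [1], and $\mathcal M_{1,q_2}$ is coordinate-wise sampling, their Algorithm 1. Unequal variances cover hybrid clipping, with coordinates taken in the orthonormal clipping basis.

**Likelihood Ratios**: A *ratio* is a positive random variable $L$ with $\mathbb EL=1$ and finite moments of all real orders. For $q\in[0,1]$, write
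$$L_q=1-q+qL,\qquad\text{so that}\qquad (L_r)_q=L_{qr}. \tag{1}$$
We abbreviate $(L_q)^k$ to $L_q^k$. If $L=dQ/dP$, viewed as a random variable under $P$, then $L_q$ is the density of $(1-q)P+qQ$ with respect to $P$. Moreover,
$$e^{(\alpha-1)\mathsf D_\alpha(Q\|P)}=\mathbb EL^\alpha,\qquad e^{(\alpha-1)\mathsf D_\alpha(P\|Q)}=\mathbb EL^{1-\alpha}. \tag{2}$$

## 3 A Warm-Up: One Gaussian Coordinate

By (2), the two directions are compared by the function
$$g(u)=u^\alpha-u^{1-\alpha},\qquad u>0,$$
which has the same sign as $u-1$.

**Definition 3.1 (Good Ratio).** A ratio $L$ is *good* if $\mathbb E\,g(L_q)\ge0$ for every $q\in[0,1]$.

In words, the reverse divergence is at most the forward divergence at every sampling rate. By (1), if $L$ is good then so is each $L_r$.

**Lemma 3.2 (Mironov, Talwar and Zhang [3]).** *The likelihood ratio $G$ of $\mathcal N(s,\sigma^2)$ to $\mathcal N(0,\sigma^2)$ is good.*

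*Proof.* See Appendix A. ∎

We include the proof so that nothing is left to a citation. It is the reflection argument of [3], which at integer orders reduces to one factorization.

## 4 Twice Sampling

### 4.1 Adding One Coordinate at a Time

**Theorem 4.1 (Product Rule).** *If $Y$ and $W$ are independent good ratios, then $YW$ is good.*

*Proof.* See Appendix B. ∎

Think of $Y$ and $W$ as two parts of the output that share a coin of bias $q$. After the first part is revealed, the second is sampled at the posterior rate $\pi=qY/Y_q$. Since $W$ is good at every rate, we may replace its reverse moment by its forward moment. This leaves the average of $g(Y_q)$ against a positive weight that increases with $\pi$. The weight is larger where $g(Y_q)$ is positive than where it is negative, so the average stays nonnegative.

### 4.2 Privacy Amplification

For $s\in\mathbb R^d$, let $G^{(l)}$ be the likelihood ratio of $\mathcal N(s_l,\sigma_l^2)$ to $\mathcal N(0,\sigma_l^2)$, evaluated at $e_l$. These ratios are independent. Put
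$$W(s)=\prod_{l=1}^d\big(1-q_2+q_2G^{(l)}\big). \tag{3}$$

**Theorem 4.2 (Main Theorem).**

*(i) The least $\epsilon$ for which $\mathcal M_{q_1,q_2}$ is $(\alpha,\epsilon)$-RDP is*
$$\sup_{s\in\mathsf S}\ \frac1{\alpha-1}\log\mathbb E\big[(1-q_1+q_1W(s))^\alpha\big].$$

*(ii) If $\mathcal M_{1,q_2}$ is $(v,\epsilon_0(v))$-RDP for $v=2,\dots,\alpha$, then $\mathcal M_{q_1,q_2}$ is $(\alpha,\epsilon(\alpha))$-RDP with*
$$\epsilon(\alpha)=\frac1{\alpha-1}\log\sum_{v=0}^{\alpha}\binom\alpha v(1-q_1)^{\alpha-v}q_1^v\,e^{(v-1)\epsilon_0(v)}, \tag{4}$$
*where $\epsilon_0(0)=\epsilon_0(1)=0$.*

*Proof.* See Appendix C. ∎

Part (ii) is the theorem of [1], with the same hypothesis and the same bound. There is no restriction on the dimension, the sampling rates, the noise level or the clipping rule.

### 4.3 Coordinate-Wise Sampling and Hybrid Clipping

To use (4), one needs $\epsilon_0$. Split the coordinates into blocks $B_1,\dots,B_m$ of sizes $r_1,\dots,r_m$, and now let $\sigma_j^2$ denote a common noise variance on $B_j$.

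**Theorem 4.3 (Closed Form).** *Let $p\in(0,2]$ and $c_j,d_j>0$. Suppose that every $s\in\mathsf S$ satisfies, for each $j$,*
$$\max_{l\in B_j}|s_l|\le c_j,\qquad \sum_{l\in B_j}|s_l|^p\le d_jc_j^p. \tag{5}$$
*Then $\mathcal M_{1,q_2}$ is $(v,\epsilon_0(v))$-RDP for every integer $v\ge2$, where*
$$\epsilon_0(v)=\sum_{j=1}^m\frac{d_j}{v-1}\log\sum_{k=0}^v\binom vk(1-q_2)^{v-k}q_2^k\,e^{k(k-1)c_j^2/(2\sigma_j^2)}. \tag{6}$$
*Hence (4) holds with this $\epsilon_0$. Suppose also that the $d_j\le r_j$ are integers, and that some $s^*\in\mathsf S$ has $d_j$ entries equal to $c_j$ in each block and zeros elsewhere. Then $s^*$ attains both (6) and (4).*

*Proof.* See Appendix D. ∎

The case $m=1$ is the coordinate-wise sampling theorem of [1], including the form of the dominating sensitivity. The case $p=2$ is the privacy guarantee in their noise optimization theorem for hybrid clipping with twice sampling.

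**Remark 4.4.** A remark in [1] lets each output coordinate be an arbitrary function of the datapoints selected for it, plus noise. Conditional on the coins of the common datapoints, the two output laws are then a common translate of the pair in Appendix C, for some vector $s$. If all these vectors satisfy (5), the bounds (4) and (6) still hold, by joint convexity of $e^{(\alpha-1)\mathsf D_\alpha}$.

## 5 Sensitivity Geometry and Optimal Gaussian Noise

This section is independent of the previous two and involves no sampling. Let $\mathsf S\ne\{0\}$ be a bounded sensitivity set. Noise $\mathcal N(0,\Sigma)$ gives the RDP parameter $\frac\alpha2\mathcal L(\Sigma)$, where
$$\mathcal L(\Sigma)=\sup_{s\in\mathsf S}s^T\Sigma^{-1}s.$$
For singular $\Sigma$, the inverse is taken on the range of $\Sigma$, and the quadratic form is infinite off that range. By scaling, the least total variance that gives $(\alpha,\epsilon)$-RDP is $\alpha\kappa^2/(2\epsilon)$, where
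$$\kappa^2=\inf_{\Sigma\ne0}\mathcal L(\Sigma)\operatorname{Tr}\Sigma.$$

**Theorem 5.1 (Optimal Noise [1]).**

*(i) If $\mathsf S$ is invariant under sign changes and permutations of the coordinates, then $\kappa=\sqrt d\,\sup_{s\in\mathsf S}\|s\|_2$, and isotropic noise is optimal.*

*(ii) If $\mathsf S=\{s:\|s_{B_j}\|_2\le\rho_j\text{ for all }j\}$, then $\kappa=\sum_j\rho_j\sqrt{r_j}$. Independent noise with variance proportional to $\rho_j/\sqrt{r_j}$ on $B_j$ is optimal.*

*Proof.* See Appendix E. ∎

Taking every $r_j=1$ in (ii) gives the hypercube theorem of [1].

## 6 Applications

Theorem 4.1 does not mention Gaussians, and it can be applied repeatedly. It therefore covers deeper compositions of sampling, a direction suggested in the conclusion of [1].

Take a finite rooted tree whose leaves are the $d$ coordinates, and give each vertex a sampling rate. Each datapoint flips an independent coin at every vertex. It contributes coordinate $l$ to the sum when all coins on the path from the root to $l$ succeed. For example, one may sample datapoints, then network layers, then individual weights.

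**Corollary 6.1 (Nested Sampling).** *Let $\mathcal M$ add independent centered Gaussian or Laplace noise to each coordinate of this sum. For every real $\alpha>1$, the least $\epsilon$ for which $\mathcal M$ is $(\alpha,\epsilon)$-RDP is*
$$\sup_x\ \mathsf D_\alpha\big(\mathcal M(\{x\})\,\|\,\mathcal M(\emptyset)\big).$$

*Proof.* See Appendix F. ∎

## 7 Related Works

**The Original Proof**: Xiao, Wan and Devadas [1] split the reverse moment by a decomposition from [4]. They reduce to the positivity of odd central moments, expand these over subsets of coordinates, and cite the positivity of the Gaussian Pearson–Vajda pseudo-divergences [4]. Their closed form also uses Lemma 3.2, cited from [3]. Theorem 4.1 replaces the decomposition, the expansions and the positivity theorem.

It also avoids a problem in that decomposition, which raises a possibly negative quantity to the power $\alpha$. For $d=1$, $q_2=1$ and $\alpha=3$, the expression displayed in [1] for the reverse moment equals
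$$1+3q_1^2\,\mathbb E(G-1)^2-(1-2q_1)q_1^3\,\mathbb E(G-1)^3.$$
This is negative when $0<q_1<1/2$ and $|s|/\sigma$ is large, whereas the reverse moment is at least $1$. The statement of their theorem is unaffected.

**Sampling and Privacy Amplification**: The simplest earlier route we know is Steinke's theorem [5, §6.5, Theorem 34], which predates [1] and gives (4) for an arbitrary mechanism. In our notation, its core is the convexity of
$$x\mapsto(1-\lambda)(1-q+qx)^\alpha+\lambda x(1-q+q/x)^\alpha-(1-q+qx)^{1-\alpha}$$
for the weight
$$\lambda=\frac{(2\alpha-1)q}{(2\alpha-1)q+3(1-q)}.$$
Convexity is shown by bounding the second derivative with auxiliary inequalities. Appendices A and B need no such function or weight, and no differentiation. They also identify the larger direction at non-integer orders, with the small change given in Appendix F.

Another route passes through W.-K. Chen's theorem [7] that $t\mapsto t^{-1}\log\mathbb Ee^{tF}$ is convex when $F$ is a suitably integrable convex function of a Gaussian vector. Applied to $F=\log(dQ/dP)$ at $t=1-\alpha,1,\alpha$, it compares the two directions for any finite mixture of translates of $P$. That route leaves the work to a substantially deeper theorem.

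**Conditioning and Clipping**: Replacing a sampling rate by its posterior is familiar from the analysis of matrix mechanisms [8] and of random allocation [9], where the posterior is controlled by tail bounds. Here only the sign of $\pi-q$ matters. The sign comparison itself is the classical device behind Chebyshev's association inequality. We have not found Theorem 4.1 in the literature. The Jensen step in Appendix D is a compact form of the convexity used in [1] and by W.-N. Chen et al. [10].

**Sensitivity Geometry**: Nikolov and Tang [11] characterize optimal Gaussian noise for general bounded sets by duality. Appendix E is the easy half of that duality with explicit witnesses, and we claim no new principle there. It replaces the optimization over bases and the lemma on doubly stochastic matrices in [1].

## 8 Conclusion and Limitations

The twice sampling theorem follows from three facts: a Gaussian ratio is good, sampling preserves goodness, and independent products preserve goodness. The binomial theorem then gives the bound.

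**Limitations:** The induction starts from symmetric noise, so it does not recover Steinke's theorem for arbitrary mechanisms. It needs independent coins and does not cover sampling a fixed number of coordinates. At non-integer orders it identifies the larger divergence but gives no finite closed form. We do not revisit the experiments in [1] or their asymptotic estimates of (4) and (6).

## A Proof of Lemma 3.2

The reflection $z\mapsto s-z$ exchanges the two Gaussians and turns $G$ into $1/G$. Hence $\mathbb Ef(G)=\mathbb E[Gf(1/G)]$ whenever $f(G)$ is integrable.

Fix $q$, and put $u=1-q+qG$ and $w=1-q+q/G$. Then
$$u-1=q(G-1)=-G(w-1),\qquad uw=1+q(1-q)\frac{(G-1)^2}{G}\ge1.$$
Since $g(t)=(t-1)\sum_{|k|<\alpha}t^k$, we obtain
$$2\,\mathbb Eg(G_q)=\mathbb E\big[g(u)+Gg(w)\big]=q\sum_{k=1}^{\alpha-1}\mathbb E\Big[(G-1)(u^k-w^k)\big(1-(uw)^{-k}\big)\Big].$$
Every term is nonnegative, because $u\ge w$ when $G\ge1$ and $u\le w$ when $G\le1$. ∎

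## B Proof of Theorem 4.1

By independence, $YW$ is a ratio. The function $h(t)=\mathbb EW_t^\alpha$ is convex on $[0,1]$, and $h(t)\ge1=h(0)$ by Jensen's inequality. So $h$ is nondecreasing.

Fix $q$ and put $\pi=qY/Y_q\in[0,1]$. Then
$$(YW)_q=Y_q\,W_\pi,\qquad 1-\pi=\frac{1-q}{Y_q}.$$
Conditioning on $Y$ fixes $\pi$ and leaves the law of $W$ unchanged. Therefore
$$\begin{aligned}
\mathbb E\big[g((YW)_q)\mid Y\big]&=Y_q^\alpha\,h(\pi)-Y_q^{1-\alpha}\,\mathbb E\big[W_\pi^{1-\alpha}\mid Y\big]\\
&\ge g(Y_q)\,h(\pi)\\
&\ge g(Y_q)\,h(q).
\end{aligned}$$
The first inequality holds because $W$ is good. For the second, $Y_q\ge1$ gives $g(Y_q)\ge0$ and $\pi\ge q$, while $Y_q\le1$ gives $g(Y_q)\le0$ and $\pi\le q$.

Taking expectations yields $\mathbb Eg((YW)_q)\ge h(q)\,\mathbb Eg(Y_q)\ge0$, because $Y$ is good. ∎

## C Proof of Theorem 4.2

(i) Let $P$ and $Q$ be the output laws on $\emptyset$ and $\{x\}$, and let $s=y(x)$. Adding the independently sampled contribution of a dataset $X$ turns $P$ and $Q$ into the output laws on $X$ and $X\cup\{x\}$. By data processing, the worst case over all adjacent pairs therefore equals the worst case over the pairs $\emptyset,\{x\}$.

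Given $a_x=0$, the output on $\{x\}$ has law $P$. Given $a_x=1$, its coordinates are independent and its density with respect to $P$ is $W(s)$. Thus
$$dQ/dP=1-q_1+q_1W(s).$$
Each factor in (3) is good by Lemma 3.2 and (1), so $W(s)$ is good by Theorem 4.1. By (2), the forward divergence is the larger one, which proves (i).

(ii) The hypothesis, applied to $\{x\}$ and $\emptyset$, gives $\mathbb EW(s)^v\le e^{(v-1)\epsilon_0(v)}$ for $2\le v\le\alpha$. For $v=0,1$, both sides equal $1$. Expanding the power in (i) by the binomial theorem gives (4). ∎

## D Proof of Theorem 4.3

Let $K\sim\mathrm{Binomial}(v,q_2)$ and $T_j=e^{K(K-1)c_j^2/(2\sigma_j^2)}\ge1$. For $l\in B_j$, put $\theta_l=s_l^2/c_j^2\in[0,1]$.

The Gaussian moment generating function gives $\mathbb E(G^{(l)})^k=e^{k(k-1)s_l^2/(2\sigma_j^2)}$. By the binomial theorem and Jensen's inequality,
$$\mathbb E\big[(1-q_2+q_2G^{(l)})^v\big]=\mathbb E\big[T_j^{\theta_l}\big]\le(\mathbb ET_j)^{\theta_l}.$$
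Since $p\le2$, (5) gives $\sum_{l\in B_j}\theta_l\le\sum_{l\in B_j}|s_l/c_j|^p\le d_j$. Multiplying over the coordinates,
$$\mathbb EW(s)^v\le\prod_j(\mathbb ET_j)^{d_j}=e^{(v-1)\epsilon_0(v)}.$$
Theorem 4.2(i), with $q_1=1$ and order $v$, now gives (6).

At $s=s^*$, each $\theta_l$ is $0$ or $1$, and their sum over $B_j$ is $d_j$. All the inequalities above are then equalities for every $v$, so $s^*$ attains (6) and (4). ∎

## E Proof of Theorem 5.1

We may assume $\mathcal L(\Sigma)<\infty$. Let $(s,z)$ be any random pair with $s\in\mathsf S$ and $\mathbb Ezz^T=I$. By Cauchy–Schwarz,
$$\big(\mathbb E\langle s,z\rangle\big)^2\le\mathbb E[s^T\Sigma^{-1}s]\cdot\mathbb E[z^T\Sigma z]\le\mathcal L(\Sigma)\operatorname{Tr}\Sigma.$$
Hence $\kappa\ge\mathbb E\langle s,z\rangle$.

(i) Let $s$ be a uniformly random signed permutation of a nonzero $s_0\in\mathsf S$, and let $z=\sqrt d\,s/\|s_0\|_2$. Then $\mathbb Ezz^T=I$ and $\langle s,z\rangle=\sqrt d\,\|s_0\|_2$. Taking the supremum over $s_0$ gives the lower bound, and $\Sigma=I$ attains it.

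(ii) Let $z$ be uniform on $\{\pm1\}^d$, and let $s_l=z_l\rho_j/\sqrt{r_j}$ for $l\in B_j$. Then $s\in\mathsf S$ and $\langle s,z\rangle=\sum_j\rho_j\sqrt{r_j}$. For the diagonal $\Sigma$ with entries $\rho_j/\sqrt{r_j}$ on $B_j$, both $\mathcal L(\Sigma)$ and $\operatorname{Tr}\Sigma$ equal this sum, so the bound is attained. ∎

## F Proof of Corollary 6.1

Appendix B holds unchanged for real $\alpha>1$. The reflection in Appendix A also applies to Laplace noise, whose likelihood ratio is bounded away from $0$ and $\infty$. Only the geometric sum in Appendix A needs replacing.

Let $\phi(u)=g(u)/(u-1)$, extended continuously to $u=1$. Then
$$\phi(e^{2t})=\frac{\sinh((2\alpha-1)t)}{\sinh t}.$$
This is even in $t$. It increases for $t>0$, since its logarithmic derivative is $(2\alpha-1)\coth((2\alpha-1)t)-\coth t$ and $t\coth t$ is increasing. So $\phi(u)=\phi(1/u)$, and $\phi$ increases on $[1,\infty)$.

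With $u,w$ as in Appendix A, we have $u\ge1/w\ge1$ when $G\ge1$, and $w\ge1/u\ge1$ when $G\le1$. In both cases,
$$g(u)+Gg(w)=q(G-1)\big(\phi(u)-\phi(w)\big)\ge0.$$
Hence $G$ is good at order $\alpha$.

Now compute the likelihood ratio of $\mathcal M(\{x\})$ to $\mathcal M(\emptyset)$ from the leaves upward. At a vertex of rate $r$, given that all coins strictly above it succeed, the ratio of the coordinates below it is $L_r$. Here $L$ is the one-coordinate ratio $G$ at a leaf, and the product of the children's independent ratios at any other vertex. By (1) and Theorem 4.1, all these ratios are good, including the one at the root. The data-processing step of Appendix C completes the proof. ∎
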